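# Approximating Optimal Classification Trees: A Sharp Running-Time Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to approximate an optimal classification tree of depth $d$ on data with $F$ binary features and $K$ classes. Predicting the majority class is within a factor $K$ of optimal, and dynamic programming finds the optimum in time about $F^d$. We show that nothing lies between these two methods, unless the satisfiability of Boolean formulas admits an exponential speedup. For any fixed $\delta>0$, achieving the factor $K-\delta$ in time about $F^{(1-\delta)d}$ would decide formulas on $n$ variables, even of subexponential size, in time $2^{(1-\delta+o(1))n}$. This holds even for data that a tree of depth $d$ classifies perfectly. It applies both to heuristics and to the dual bounds of any mixed-integer formulation. Earlier hardness results for comparable accuracy gaps lose at least a constant factor in the exponent. We avoid this loss by making the tree act as the prover in an interactive proof whose witness is read only once.

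## 1. Introduction

### 1.1. Motivation & Related Work

A classification tree routes each datapoint through a sequence of feature tests and predicts the label of the leaf it reaches. Shallow trees are easy to interpret, so one usually fixes a depth $d$ and seeks the most accurate tree of that depth. Constructing optimal trees is NP-hard (Hyafil and Rivest, 1976), and greedy methods such as CART (Breiman et al., 1984) remain the usual choice.

**Exact Methods.** Dynamic programming solves the problem with $F$ binary features by examining about $(2F)^d$ subproblems. It underlies the solvers of Nijssen and Fromont (2010), Aglin et al. (2020) and Demirović et al. (2022). A second line of work, begun by Bertsimas and Dunn (2017), uses mixed-integer programming (MIP). Aghaei et al. (2020) gave a max-flow formulation with a stronger relaxation, together with a Benders' decomposition. Further formulations are due to Alston et al. (2022) and Tu and Fan (2026). A MIP solver can be stopped early, and it then reports a tree and an optimality gap.

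**Hardness of Approximation.** Koch et al. (2023) derive superpolynomial lower bounds for learning trees from the exponential time hypothesis (ETH). Under the strong form of ETH they obtain the sharp exponent for selecting $d$ relevant features. Both results require inverse polynomial error. For accuracy close to $1/2$, Koch et al. (2024) exclude polynomial time if $\mathrm{W}[1]\ne\mathrm{FPT}$, and prove a bound $F^{\Omega(\log F)}$ for trees of polynomial size under Gap-ETH. Vardi (2026) excludes time $F^{o(d/(\log d\,\log\log F))}$ under exponential hardness of learning with errors. These last two papers allow larger output models than we do, but they do not determine the exponent. A recent preprint announces that ETH is false (OpenAI, 2026). We do not use ETH, and we state our results as reductions.

**Interactive Proofs.** Abboud et al. (2017), Karthik et al. (2019) and Chen et al. (2019) used proof systems to obtain fine-grained inapproximability for other problems. Ron-Zewi and Rothblum (2020) showed that interaction allows locally checkable proofs that are barely longer than the witness. We use the protocol of Goldwasser et al. (2015), with the observation of Cormode et al. (2011) that its verifier can fingerprint the input before the interaction starts. Hiding a label behind a witness is also central to Hirahara (2022) and Goldberg and Kabanets (2025). Features addressed by earlier answers resemble the cheat sheets of Aaronson et al. (2016).

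**Discussion & Motivation.** The search for strong formulations raises a basic question: *can any method guarantee a nontrivial optimality gap substantially faster than dynamic programming finds the optimum?* A bound of the form $F^{\Omega(d)}$ does not settle this. It is compatible with an approximation scheme running in time $F^{d/100}$, which would handle trees a hundred times deeper. Savings of a constant factor in the exponent do occur for related problems, such as learning functions of $d$ features under the uniform distribution (Mossel et al., 2004; Valiant, 2015). To exclude them, a reduction must create the largest possible accuracy gap while increasing the depth by only a factor $1+o(1)$.

### 1.2. Proposed Approach & Contributions

Our contributions are the following.

*(a)* We reduce the satisfiability of a formula on $(1-o(1))\,d\log F$ variables to distinguishing accuracy $1$ from accuracy $1/K+o(1)$ at depth $d$. The gap is the largest possible, and the number of variables matches the cost of dynamic programming.

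*(b)* We deduce that any method that improves on the majority vote in time $F^{(1-\delta)d}$ gives an exponential speedup for formula satisfiability. This covers primal heuristics and dual bounds, every number of classes, and every fixed regularization weight below one.

*(c)* We show how a dataset can force a tree to follow an interactive protocol, although the tree may test features in any order. Each level carries almost $\log F$ bits of the witness, and all verification fits in $o(d)$ further levels.

*(d)* We derandomize the reduction. A deterministic method as in *(b)* would therefore prove that NEXP has no formulas of polynomial size.

We state the results in §2, construct a distribution on datapoints in §3, and turn it into a dataset in §4. The soundness proof is in Appendix A.

## 2. The Approximation Problem

### 2.1. Problem Formulation

A dataset $\{x^i,y^i\}_{i\in\mathcal I}$ has feature vectors $x^i\in\{0,1\}^F$ and labels $y^i\in\{0,\dots,K-1\}$. Each branching node of a tree tests one feature, and each leaf predicts a label. The *accuracy* of a tree is the fraction of datapoints it classifies correctly. For a weight $\lambda\in[0,1)$, the formulation of Aghaei et al. (2020) computes

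$$
\mathrm{OPT}=\max_{T:\ \mathrm{depth}(T)\le d}\ (1-\lambda)\,\big|\{i: T(x^i)=y^i\}\big|-\lambda\,\big|\{\text{branching nodes of }T\}\big|. \tag{1}
$$

There are two elementary ways to treat (1).

- A single leaf predicting the majority class has value at least $(1-\lambda)|\mathcal I|/K$, while $\mathrm{OPT}\le(1-\lambda)|\mathcal I|$. This gives a solution and a bound within a factor $K$ of each other.
- Trying every feature at the root and recursing on both branches solves (1) exactly in time $(2F)^d(|\mathcal I|K)^{O(1)}$.

Throughout, logarithms are binary. Formulas have negations and AND and OR gates of fan-in two. Randomized algorithms succeed with probability at least $2/3$.

### 2.2. Strength of Fast Methods

**Theorem 1.** *Fix $K\ge2$, $\lambda\in[0,1)$ and $\delta\in(0,1/2)$. Suppose that a randomized algorithm with running time*

$$F^{(1-\delta)d}\cdot(2^d|\mathcal I|F)^{O(1)}$$

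*performs one of the following tasks.*

1. *Whenever some tree of depth $d$ has accuracy $1$, it returns a tree with at most $2^d$ leaves and accuracy at least $1/K+\delta$.*
2. *It returns a number $v$ with $\mathrm{OPT}\le v\le(K-\delta)\,\mathrm{OPT}$.*

*Then the satisfiability of formulas with $n$ variables and depth $n^{1/16}$ can be decided in randomized time $2^{(1-\delta+o(1))n}$.*

The second task includes returning a feasible solution of (1) within a factor $K-\delta$ of optimal. It also includes proving such an optimality gap with any formulation, cutting plane scheme or decomposition, provided the time to build the model is counted.

Formulas of depth $n^{1/16}$ can express all formulas of size $2^{o(n^{1/16})}$ (Spira, 1971) and all circuits of polylogarithmic depth. The assumption that their satisfiability requires time $2^{(1-o(1))n}$ follows from the randomized form of the hypothesis NC-SETH of Abboud et al. (2016). We know of no algorithm that contradicts it. Under this assumption, every approximation factor from $1$ to $K-\delta$ has the same optimal exponent, $(1-o(1))d$.

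Theorem 1 follows from an unconditional reduction.

**Theorem 2.** *There is an absolute integer constant $C$ with the following property. Let $\ell,d,K,F$ be positive integers, with $F$ a power of two, such that*

$$2\le K\le 2^\ell,\qquad Cd\ell\le\log F\le2^\ell .$$

*Let $\Phi$ be a formula of depth at most $\ell$ on $n$ variables, where*

$$1\le n\le (d-C\ell^6)(\log F-2\ell).$$

*In randomized time $F^{O(1)}$ one can construct a dataset with $F$ features, $K$ classes and $2^{d+5\ell}$ datapoints such that:*

*(i) if $\Phi$ is satisfiable, then some tree of depth $d$ has accuracy $1$;*

*(ii) if $\Phi$ is unsatisfiable, then with probability at least $0.99$ every tree with at most $2^{d+\ell}$ leaves, of any depth, has accuracy at most $1/K+2^{-\ell}$.*

*Proof of Theorem 1.* Given $\Phi$, set

$$\ell=\lceil n^{1/16}\rceil,\qquad \log F=\lceil n^{3/5}\rceil+2\ell,\qquad d=\lceil n^{2/5}\rceil+C\ell^6 .$$

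We have $\ell^6=o(n^{2/5})$ and $d\ell=o(n^{3/5})$. Hence Theorem 2 applies for large $n$, and $d\log F=(1+o(1))n$. Build the dataset and run the algorithm, stopping it at its time bound. Since $2^d|\mathcal I|\le F^{O(1)}$, this takes time $F^{(1-\delta)d+O(1)}=2^{(1-\delta+o(1))n}$.

For the first task, accept if the output has at most $2^d$ leaves and accuracy at least $1/K+\delta$. This distinguishes (i) from (ii) once $2^{-\ell}<\delta$.

For the second task, note that $2^d=o(|\mathcal I|)$. In case (i) we have $v\ge(1-o(1))(1-\lambda)|\mathcal I|$. In case (ii) we have $v\le(1-\delta/K+o(1))(1-\lambda)|\mathcal I|$. A threshold separates these values. For both tasks, a constant number of repetitions brings the error probability below $1/3$. ∎

Theorem 2 gives more than this proof uses. If the number of classes may grow, the choice $K=2^\ell$ extends Theorem 1 to the approximation factor $2^{d^{1/7}}$. The reduction also works at much smaller depths. For formulas of polynomial size we may take $\ell=\Theta(\log\log F)$, and we then encode $(1-o(1))\,d\log F$ variables whenever

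$$(\log\log F)^7\le d\le \log F/(\log\log F)^2 .$$

The depth must, however, grow with $F$. We prove no bound at a fixed depth, and none for methods that may output much larger trees.

## 3. An Interactive Proof Approach

We first recall why the usual reductions lose a factor in the exponent.

**Example 1.** Given a set cover instance, create one feature for each set. Create a positive datapoint for each element, recording the sets that contain it, and a negative datapoint with all features zero. A perfect tree of depth $d$ exists exactly when $d$ sets cover all elements. This preserves the exponent, but the best tree may err on a single datapoint when there is no cover. One can enlarge the gap by concatenating $t$ independent datapoints and taking the parity of their labels. The intended tree then has depth $td$, so the exponent, measured in the new depth, shrinks by a factor $t$. ∎

Our tree therefore reads the witness only once. It splits an encoded assignment into blocks of almost $\log F$ bits. It submits a block by testing the feature indexed by that block, and the answer is a one-bit fingerprint. It then proves interactively that the assignment satisfies $\Phi$. Each datapoint holds one outcome of the verifier's coins, and it reveals its label only to a tree that completes the proof.

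Assume the hypotheses of Theorem 2. Let $\mathbb F$ be the field with $q=2^{6\ell}$ elements, each written as a string of $6\ell$ bits. Set

$$
\begin{aligned}
r&=2\ell^2+3\ell, & R&=6\ell(r+1), & W&=R+8\ell, & L&=W+2,\\
\Delta&=9W, & k&=d-RL-\ell, & B&=\log F-2\ell .
\end{aligned} \tag{2}
$$

The witness will consist of $k$ blocks of $B$ bits, and the proof will have $r$ rounds. Choose $C\ge17$ so that $RL+\ell+3\Delta\ell\le C\ell^6$ for all $\ell\ge1$. The hypotheses give $d>C\ell^6$ and $2^\ell\ge Cd\ell$, and hence

$$\ell\ge5,\qquad 1\le k<2^\ell,\qquad B\le 2^\ell,\qquad d+4\ell+1\le2^\ell. \tag{3}$$

### 3.1. Verifying a Formula

We identify $\{1,\dots,2^\ell\}$ with $\{0,1\}^\ell$ and pad vectors and matrices with zeros when needed. Put

$$\mathrm{eq}(p,g)=\prod_a\big(p_ag_a+(1-p_a)(1-g_a)\big).$$

The *multilinear extension* of $c\in\mathbb F^{2^\ell}$ is $\tilde c(\zeta)=\sum_g\mathrm{eq}(\zeta,g)c_g$. For a matrix $X$ with rows $X_j$, write $X(\zeta)$ for the column $(\tilde X_j(\zeta))_j$. The multilinear extension of $X$ is

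$$\tilde X(\eta,\zeta)=\sum_j\mathrm{eq}(\eta,j)\,\tilde X_j(\zeta). \tag{4}$$

The following is a special case of the protocol of Goldwasser et al. (2015). We recall its derivation from the sum-check protocol of Lund et al. (1992).

**Proposition 1.** *Let $\Phi$ have depth at most $\ell$, and let its variables be entries of $X\in\{0,1\}^{2^\ell\times2^\ell}$. There is a protocol with $r$ rounds of the following form. In round $i$ the prover sends $m_i\in\mathbb F^4$, and the verifier replies with an independent uniform challenge $\omega_i\in\mathbb F$. Let $(\eta,\zeta)\in\mathbb F^\ell\times\mathbb F^\ell$ be the last $2\ell$ challenges. The verifier accepts if*

$$V\big(m,\omega,\tilde X(\eta,\zeta)\big)=1,$$

*where the predicate $V$ does not depend on $X$ and is computable in time $2^{O(\ell)}$. If $\Phi(X)=1$, some deterministic prover is always accepted. If $\Phi(X)=0$, every prover is accepted with probability at most $3r/q$.*

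*Proof.* Push negations to the inputs and duplicate subformulas, so that $\Phi$ becomes a complete binary tree of depth $2\ell$ with alternating OR and AND levels and literals at the leaves. Let $P_i$ be the multilinear extension of the values at level $i$. The initial claim is $P_0=1$. For $i<2\ell$,

$$P_i(p)=\sum_{g\in\{0,1\}^i}\mathrm{eq}(p,g)\,G_i\big(P_{i+1}(g,0),P_{i+1}(g,1)\big),$$

where $G_i(u,v)$ is $uv$ or $u+v+uv$. Sum-check, with $i$ rounds of polynomials of degree at most three, reduces a claim about $P_i(p)$ to a claim about the summand at a random point $p'$. The prover supplies $P_{i+1}(p',0)$ and $P_{i+1}(p',1)$. The verifier checks the summand and uses one more challenge $t$ to interpolate a claim about $P_{i+1}(p',t)$.

At the leaves, $P_{2\ell}(p)=\alpha(p)+\sum_{g\in\{0,1\}^{2\ell}}\beta(p,g)\tilde X(g)$ for multilinear $\alpha,\beta$ determined by $\Phi$. A last sum-check with $2\ell$ rounds reduces the claim to a test on $\tilde X(\eta,\zeta)$. There are $r$ rounds in all. Each turns a false claim into a true one with probability at most $3/q$. ∎

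### 3.2. Encoding the Witness

A one-bit fingerprint misses a lie about one block half of the time. We therefore add a few redundant blocks, so that a useful lie must involve many blocks.

Choose distinct nonzero $\alpha_1,\dots,\alpha_k\in\mathbb F_{2^\ell}$, and let $\mathcal C$ be the shortened BCH code

$$\mathcal C=\Big\{w\in\mathbb F_2^k:\ \sum_jw_j\alpha_j^s=0\ \text{ for } s=1,\dots,3\Delta\Big\}.$$

By the Vandermonde determinant, its minimum distance exceeds $3\Delta$. Its dimension is at least $k-3\Delta\ell\ge d-C\ell^6$. Fix a set $J$ of coordinates on which $\mathcal C$ projects bijectively onto $\mathbb F_2^J$. Since $n\le|J|B$, we can identify the variables of $\Phi$ with distinct entries of a $k\times B$ matrix, all in rows of $J$. Every assignment then extends to a binary $k\times B$ matrix whose columns lie in $\mathcal C$.

A matrix over $\mathbb F$ with $k$ rows is a *code matrix* if its columns lie in the $\mathbb F$-span of $\mathcal C$. Expanding entries in a basis of $\mathbb F$ over $\mathbb F_2$ shows that two distinct code matrices of the same shape differ in more than $3\Delta$ rows. A matrix is *close* if it differs from a code matrix in at most $\Delta$ rows. Both terms also apply to single columns.

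The next fact is a form of the proximity test of Diamond and Posen (2024), which builds on Ames et al. (2017).

**Proposition 2.** *If $U\in\mathbb F^{k\times2^\ell}$ is not close, then for uniform $\zeta\in\mathbb F^\ell$ the column $U(\zeta)$ is close with probability at most $\ell k/q$.*

*Proof.* Substituting a value $t$ for one coordinate of $\zeta$ replaces a matrix $[U_0\ U_1]$ by $U_t=(1-t)U_0+tU_1$. It suffices to show that if $[U_0\ U_1]$ is not close, then $U_t$ is close for at most $k$ values of $t$.

Suppose there are at least two such values. Interpolating between them gives $U_t=M_t+E_t$ for all $t$. Here $M_t$ is a code matrix, and $E_t$ is affine in $t$ and supported on a fixed set of at most $2\Delta$ rows. More than $\Delta$ rows of $E_t$ are not identically zero, since $[U_0\ U_1]$ is not close.

If $U_t$ is close, its nearby code matrix is within $3\Delta$ rows of $M_t$, and so equals $M_t$. Thus one of the rows that are not identically zero vanishes at $t$. Each such row vanishes for at most one value of $t$. ∎

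### 3.3. The Datapoints

We define a distribution $\mu$ on pairs $(x,y)$. First draw the following, uniformly and independently:

- the label $y\in\{0,\dots,K-1\}$, written with $\ell$ bits;
- challenges $\omega=(\omega_1,\dots,\omega_r)\in\mathbb F^r$, whose last $2\ell$ entries are $(\eta,\zeta)$, and one more challenge $\theta=\omega_{r+1}\in\mathbb F$;
- functions $H_1,\dots,H_k:\mathbb F^2\to\{0,1\}$.

The *digest* of a block $c\in\{0,1\}^B$ is

$$\rho(c)=\Big(\tilde c(\zeta),\ \sum_{a=1}^Bc_a\theta^a\Big)\in\mathbb F^2 .$$

Next, consider every tuple

$$\big(i,\ s,\ h,\ m_1,\dots,m_{\min(i,r)}\big),\qquad i\le r+1,\quad s\le6\ell,\quad h\in\{0,1\}^k,\quad m_1,m_2,\ldots\in\mathbb F^4 .$$

For each tuple, independently draw a *ticket of round $i$*. This is a uniform string in $\{0,1\}^L$ whose parity is the $s$th bit of $\omega_i$. A pair $(h,m)$ with $m=(m_1,\dots,m_r)$ *names* the $R$ tickets whose tuples agree with it, one for each $(i,s)$.

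A *key* is a tuple $(h,m,\tau,z)$. Here $\tau$ is a list of $R$ strings of length $L$, and $z=(z_1,\dots,z_k)$ with $z_j=(z_j',z_j'')\in\mathbb F^2$. The key is *correct* if

- **(K1)** $\tau$ lists the tickets named by $(h,m)$;
- **(K2)** $H_j(z_j)=h_j$ for every $j$;
- **(K3)** $z'=(z'_j)_j$ is a code column;
- **(K4)** $V\big(m,\omega,\sum_j\mathrm{eq}(\eta,j)z'_j\big)=1$.

The vector $x$ has three kinds of features.

| Kind | Index | Value |
|---|---|---|
| Block | a position $j\le k$ and a block $c\in\{0,1\}^B$ | $H_j(\rho(c))$ |
| Ticket | a ticket's tuple and a number $a\le L$ | bit $a$ of that ticket |
| Label | a key and a number $a\le\ell$ | bit $a$ of $y$ if the key is correct, and an independent fair bit otherwise |

There are $k2^B\le F/2$ block features. The numbers of ticket and label features are at most $RL\,2^kq^{4r}$ and $\ell\,2^{k+RL}q^{4r+2k}$. Since $k+RL\le d$ and $24\ell r\le RL$, each of these is at most $2^{15d\ell}\le F/4$. We add constant features to make the total exactly $F$.

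**Proposition 3.** *If $\Phi$ is satisfiable, then a tree of depth $d$ classifies every point in the support of $\mu$ correctly.*

*Proof.* Let $X$ be a binary $k\times B$ code matrix with $\Phi(X)=1$. The tree tests the block features $(j,X_j)$ for $j=1,\dots,k$ and calls the answers $h$. It then follows the honest prover of Proposition 1. In round $i\le r+1$ it reads the $6\ell$ tickets indexed by $h$ and its messages so far. Their parities give $\omega_i$.

The tree now knows $\zeta$ and $\theta$. It forms the key consisting of $h$, its messages, the tickets it read, and $z_j=\rho(X_j)$. Conditions (K1) and (K2) hold by construction. Condition (K3) holds because $X(\zeta)$ is a linear combination of columns of $X$. Condition (K4) follows from (4) and Proposition 1. The $\ell$ label features of this key therefore spell $y$. The depth is $k+RL+\ell=d$. ∎

**Example 2.** A dishonest tree would like to see a challenge before choosing the preceding message. Nothing stops it from reading a ticket with made-up messages. However, its final key must contain the tickets for the messages it actually uses, so the first ticket costs about $L$ additional tests. The parameters (2) leave room for at most $W<L-1$ additional tests. The tree could instead choose $h$ blindly, learn $\zeta$, and only then choose its blocks. In that case about half of the fingerprints it obtains will disagree with $h$. ∎

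The next theorem shows that no other strategy does much better.

**Theorem 3.** *If $\Phi$ is unsatisfiable, then every tree $T$ with at most $2^{d+\ell}$ leaves satisfies*

$$\Pr_{(x,y)\sim\mu}[T(x)=y]\le 1/K+2^{-\ell-1}.$$

The proof is given in Appendix A.

## 4. Generating the Dataset

*Proof of Theorem 2.* Draw $N=2^{d+5\ell}\le F$ independent datapoints from $\mu$. Each takes time $F^{O(1)}$. Part (i) follows from Proposition 3.

For part (ii), let $S=2^{d+\ell}$. Listing nodes in preorder shows that the number of trees with at most $S$ leaves is at most

$$(F+K)^{2S}\le\exp(3S\,2^\ell).$$

By Theorem 3 and Hoeffding's inequality, a fixed such tree has accuracy above $1/K+2^{-\ell}$ on the sample with probability at most

$$\exp(-N2^{-2\ell-1})=\exp(-S\,2^{2\ell-1}).$$

Since $\ell\ge5$, the product of these two bounds is below $0.01$. ∎

For trees of depth at most $d$, sampling can be avoided.

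**Proposition 4.** *Under the hypotheses of Theorem 2, one can construct in deterministic time $2^{O(d^2)}F^{O(1)}$ a dataset with $F$ features and $K$ classes that satisfies (i). If $\Phi$ is unsatisfiable, every tree of depth at most $d$ has accuracy at most $1/K+2^{-\ell}$ on this dataset.*

*Proof.* Once $(\omega,\theta,y)$ is fixed, a datapoint is determined by $M\le F^2$ independent fair bits. These are the tables of the $H_j$, the first $L-1$ bits of each ticket, and one bit for each label feature. Every feature depends on at most $k+R(L-1)+1\le d$ of them. Hence the event of reaching a given leaf depends on at most $d^2$ of them.

Naor and Naor (1993) construct a multiset in $\{0,1\}^M$ of size $(2^t\gamma^{-1}\log M)^{O(1)}$ on which any $t$ coordinates are within statistical distance $\gamma$ of uniform. The construction takes time polynomial in this size and in $M$. Take $t=d^2$ and $\gamma=2^{-d-\ell-1}$. Create one datapoint for each member of the multiset and each of the $2^RK\le2^d$ values of $(\omega,\theta,y)$.

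All these datapoints lie in the support of $\mu$, so (i) holds. Summing over leaves, the accuracy of a tree of depth at most $d$ differs from its accuracy under $\mu$ by at most $2^d\gamma=2^{-\ell-1}$. Theorem 3 completes the proof. ∎

In the proof of Theorem 1 we have $d^2=o(n)$. Thus a deterministic algorithm for either task gives a deterministic satisfiability algorithm with running time $2^{(1-\delta+o(1))n}$. Williams (2014) shows that if the satisfiability of polynomial-size formulas is decidable deterministically in time $2^n/n^{\omega(1)}$, then NEXP has no formulas of polynomial size. Such a method for problem (1) would therefore prove this separation.

## A. Proof of Theorem 3

The argument has five steps. We first reduce the theorem to bounding the probability that one key is correct. We then show that a tree producing a correct key has few tests to spare, and so must fix almost all of its blocks before it sees a challenge. Finally, we show that block features reveal almost nothing about the challenges, and we turn the tree into a prover for Proposition 1.

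We may assume that $T$ tests no constant feature and tests no feature twice on a path. Removing such tests does not add leaves. Put $D=d+4\ell$ and $\varepsilon=2^{-3\ell}$. A test *completes* a ticket if the other $L-1$ bits of that ticket were tested earlier on the path.

**Step 1: Reduction to a single key.** Let $\mu_1$ be defined like $\mu$, except that every label feature is an independent fair bit. Under $\mu_1$ the label is independent of $x$, so $T$ has accuracy $1/K$. Couple $\mu$ and $\mu_1$ so that they differ only in label features with correct keys. Then

$$\Pr_\mu[T(x)=y]\le \frac1K+\Pr_{\mu_1}[\text{the path tests a label feature with a correct key}]. \tag{5}$$

We work under $\mu_1$ until Step 4. Call a test *stale* if it completes a ticket, or if it is a block feature $(j,c)$ and some $(j,c')$ with $\rho(c')=\rho(c)$ was tested earlier. Call every other test *fresh*.

Fix $(\omega,\theta)$. This determines which tests on a given path are fresh. The answer to a fresh test is a fair bit independent of the earlier answers. Hence a leaf whose path has more than $D$ fresh tests is reached with probability at most $2^{-D}$. Summing over leaves, the path has more than $D$ fresh tests with probability at most $2^{d+\ell-D}=\varepsilon$.

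Fix $a\le D$. The *run* is the part of the path before its $a$th label test, or the whole path if there is no such test. We say that the run *wins* if there is an $a$th label test, its key $(h,m,\tau,z)$ is correct, and the run has at most $D$ fresh tests. We will prove that

$$\Pr[\text{the run wins}]\le4\varepsilon. \tag{6}$$

Label tests are fresh, so a union bound over $a$ then bounds the last term of (5) by $(1+4D)\varepsilon$. By (3), this is at most $4\cdot2^{-2\ell}\le2^{-\ell-1}$, as required.

**Step 2: A winning run wastes few tests.** Suppose the run ends at a key. Let $u$ be the number of positions $j$ at which the run tests no block with digest $z_j$. For each of the $R$ tickets named by $(h,m)$, subtract the number of fresh tests of that ticket from $L-1$. Let $v$ be the sum of these differences.

Condition on $(\omega,\theta)$ and on the run. The $u$ values $H_j(z_j)$ that have not been evaluated are independent fair bits. Independently, a ticket with $f$ fresh tests is uniform over $2^{L-1-f}$ strings. So (K1) and (K2) both hold with probability at most $2^{-u-v}$. Call a win *tight* if $u+v\le3\ell$. Then

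$$\Pr[\text{the run wins and the win is not tight}]\le\varepsilon. \tag{7}$$

Call a fresh test of the run *useful* if it evaluates some $H_j$ at $z_j$ or reads a named ticket. Call it *wasted* otherwise. There are exactly $(k-u)+(R(L-1)-v)$ useful tests. By (2), the number of wasted tests in a tight win is at most

$$D-k-R(L-1)+3\ell=R+8\ell=W. \tag{8}$$

Completing a ticket requires $L-1=W+1$ fresh tests. Therefore

$$\text{in a tight win, every completed ticket is named by }(h,m). \tag{9}$$

**Step 3: The blocks are fixed before any challenge is seen.** The *commitment time* is the moment just before the run first completes a ticket, or the end of the run if it completes none. At that time define the following.

- The string $h^\circ$ is the string $h$ in the index of the next feature, which is a ticket or label feature. If the path has ended, set $h^\circ=0$.
- The set $U$ consists of the positions $j$ at which no block has yet been tested.
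- Row $j$ of the binary matrix $X^\circ$ is the first block tested at position $j$ if $j\notin U$, and is zero if $j\in U$.

These objects are determined by the answers received so far. In a tight win, (9) gives $h^\circ=h$.

For $j\in U$, let $\xi_j$ be the answer to the first test of the run at position $j$. If there is no such test, let $\xi_j$ be an independent fair bit. The first test at a position is always fresh. Thus, given $(\omega,\theta)$ and the run up to the commitment time, the vector $(\xi_j)_{j\in U}$ is uniform.

Consider a tight win and a position $j\in U$ with $\xi_j\ne h_j$. Either $j$ is never tested, and so is counted by $u$, or by (K2) its first test evaluates $H_j$ at a point other than $z_j$, and so is wasted. By (8), there are at most $W+3\ell\le2W$ such positions. If $|U|\ge8W$, Hoeffding's inequality bounds the conditional probability of so few disagreements with $h^\circ$ by $\exp(-|U|/8)\le\exp(-W)\le\varepsilon$.

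If $j\notin U$ and $z_j\ne\rho(X^\circ_j)$, then the first test at $j$ is wasted. A tight win has at most $W$ such positions. When also $|U|<8W$, the column $z'$ therefore differs from $X^\circ(\zeta)$ in at most $9W=\Delta$ entries.

Call a win *regular* if it is tight and $z'$ differs from $X^\circ(\zeta)$ in at most $\Delta$ entries. Together with (7), we have shown that

$$\Pr[\text{the run wins and the win is not regular}]\le2\varepsilon. \tag{10}$$

**Step 4: Block features hide the challenges.** Let $\mu_2$ be defined like $\mu_1$, except that the block features are also independent fair bits. Under $\mu_2$, *truncate* the run at the earliest of three moments:

1. just before it completes a ticket of round $r+1$;
2. just after its $(D+1)$st block test;
3. at its end.

Any $L-1$ bits of a ticket are uniform whatever its parity. Hence the truncated run is independent of $\theta$. Two distinct blocks have the same second digest coordinate for at most $B$ values of $\theta$. Call it a *collision* if the truncated run tests two distinct blocks with equal digests. By (3),

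$$\Pr_{\mu_2}[\text{collision}]\le (D+1)^2B/q\le\varepsilon. \tag{11}$$

Couple the runs under $\mu_1$ and $\mu_2$ as follows. Use the same challenges, tickets and label features. Whenever the run under $\mu_1$ makes a fresh block test $(j,c)$, define $H_j(\rho(c))$ to be the value of that feature under $\mu_2$. This is a new fair bit, since no feature is tested twice. Fill in the remaining values of the $H_j$ independently. If there is no collision, the two runs agree up to the truncation, and all block tests up to then are fresh.

Let $E$ be the event, under $\mu_2$, that all of the following hold.

- The truncated run stops in front of a test completing a ticket of round $r+1$, or in front of the $a$th label test. In both cases the index of that feature contains a full pair $(h,m)$, and the commitment time has been reached.
- This pair names every ticket completed in the truncated run.
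- Some code column $z'$ differs from $X^\circ(\zeta)$ in at most $\Delta$ entries and satisfies (K4) with this $m$.

Suppose there is no collision and the run under $\mu_1$ has a regular win. A winning run has at most $D$ fresh tests, so the truncation is not caused by $D+1$ block tests. By (9), the pair found at the truncation is that of the winning key, and it names all completed tickets. The column $z'$ of the winning key satisfies the third condition. So $E$ occurs, and (10) and (11) give

$$\Pr_{\mu_1}[\text{the run wins}]\le3\varepsilon+\Pr_{\mu_2}[E]. \tag{12}$$

**Step 5: The truncated run defines a prover.** A prover in the protocol of Proposition 1 can simulate the truncated run under $\mu_2$. It answers each test with a private fair coin, unless the test completes a ticket of some round $i\le r$. In that case it compares the messages in the ticket's index with those it has already sent, and gives up if they conflict. Otherwise it sends those of $m_1,\dots,m_i$ that it has not yet sent. It then knows $\omega_i$ and answers so that the ticket has the required parity. If the truncated run stops at a full pair $(h,m)$, the prover sends the remaining messages of $m$ in the same way.

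Until the prover gives up, this reproduces the joint distribution of the truncated run and $\omega$. On the event $E$ it does not give up, and it sends exactly $m$. The matrix $X^\circ$ is determined by its private coins before it sends any message. Condition on the simulation up to the commitment time, so that $X^\circ$ is fixed and $\omega$ is still uniform. There are two cases.

*The matrix $X^\circ$ is not close.* The event $E$ implies that $X^\circ(\zeta)$ is close. By Proposition 2, this has probability at most $\ell k/q$.

*The matrix $X^\circ$ is close.* Let $X^*$ be the code matrix that differs from it in at most $\Delta$ rows. Squaring every entry of $X^*$ gives another code matrix, because $\mathcal C$ is binary and $\mathbb F$ has characteristic two. The two agree on every row where $X^*$ equals the binary matrix $X^\circ$. They are therefore equal, so $X^*$ is binary. As $\Phi$ is unsatisfiable, $\Phi(X^*)=0$.

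On the event $E$, the code columns $z'$ and $X^*(\zeta)$ are each within $\Delta$ entries of $X^\circ(\zeta)$, so they coincide. By (4), condition (K4) then says that the verifier accepts on input $X^*$. By Proposition 1, this has probability at most $3r/q$.

In both cases the probability of $E$ is at most $(\ell k+3r)/q\le\varepsilon$. Substituting in (12) proves (6), and hence the theorem. ∎
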